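# The Cost of Unknown Optimal Values in Finding a Common Minimizer with Joint First-order Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to minimize $m$ convex functions simultaneously to accuracy $\varepsilon$ when they share a minimizer over a compact convex set. The functions are Hölder smooth with exponent $\rho\in[0,1]$, the dimension is unrestricted, and one oracle call returns all values and gradients at one point. If the $m$ optimal values are known, the accelerated Polyak minorant method needs $\mathcal O(N)$ calls for every $m$, where $N\asymp\varepsilon^{-2/(1+3\rho)}$. We show that withholding these values has a polynomial cost. For fixed $\rho$ and small $\varepsilon$, the deterministic complexity is $\Theta(m^{1/(1+\rho)}N)$ when $m\le N^{1+1/\rho}$. For larger $m$, it is of order $N^{1+1/\rho}$ up to a factor $\log m$. In the smooth case, $\Omega(1/\varepsilon)$ calls are therefore necessary once $m\gtrsim1/\varepsilon$, so acceleration is impossible. The same holds for randomized methods once $m\gtrsim1/\varepsilon^2$. The upper bounds are attained by a single level method that knows neither $\rho$ nor the Hölder constant.

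## 1 Introduction

Let $f_1,\dots,f_m$ be convex functions on $\mathbb R^d$, and let $\mathcal X$ be a compact convex set. We consider the problem

$$
\text{find } x\in\mathcal X\ \text{ with }\ E(x):=\max_{j\in[m]}\,[f_j(x)-f_j^*]\le\varepsilon,\qquad f_j^*:=\min_{\mathcal X}f_j, \tag{1}
$$

under the assumption that some $x^*\in\mathcal X$ minimizes every $f_j$ over $\mathcal X$. This is the interpolation condition of overparameterized learning [14]. It also holds when a correctly specified model is fitted to several populations. The true parameter then minimizes each population risk, the values $f_j^*$ are unknown noise levels, and $E$ is the worst excess risk [1, 19].

If the $f_j^*$ are given, (1) is a system of convex inequalities, to which Polyak's stepsize [16] and its minorant extension [5] apply. Deng, Lan and Lin [4] added momentum to obtain the accelerated Polyak minorant method (APMM). It solves such systems at the optimal rate for one Hölder smooth function, without tuning and with no dependence on $m$.

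A single unknown optimal value is inexpensive. Bundle-level methods find it at a constant-factor cost [11, 12], and Hazan and Kakade [8] remove it from Polyak's stepsize at a logarithmic cost. Under function constraints, root-finding also loses at most a logarithmic factor [2, 4]. Recent level methods adapt to unknown growth as well, without constraints [9] and with them [13]. Optimal methods are likewise available for specified compositions of many functions [20, 21].

These results suggest that Polyak's side information simplifies algorithms without affecting the exponents in their complexity. However, they each search for one number, whereas the objective $E$ contains $m$ unknown offsets. Existing methods give two ways to proceed. One can estimate each offset in a separate run, as is done for excess risks in [19]. Alternatively, one can minimize $\sum_jf_j$ to accuracy $\varepsilon$. Both lose a power of $m$. We determine how much of this loss is necessary.

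### 1.1 Contributions

We count oracle calls as in [4]: one call evaluates all functions and their gradients at one point. Let $M$ be the Hölder constant and $D$ a bound on the diameter of $\mathcal X$. Define

$$
p=\frac{1+3\rho}{2},\qquad N=\Big(\frac{MD^{1+\rho}}{\varepsilon}\Big)^{1/p},\qquad T(m,N)=\min\big\{m^{1/(1+\rho)}N,\ N^{1+1/\rho}\big\}.
$$

We assume $N\ge1$ and read $N^{1+1/\rho}$ as $+\infty$ when $\rho=0$.

First, we give a parameter-free method for (1). For fixed $\rho$, it uses $\mathcal O(T(m,N))$ calls, with an extra logarithmic factor only when $m>N^{1+1/\rho}$. For every $0<\rho<1$, its exponent in $m$ is smaller than that of either approach above. At $\rho=1/3$, for example, both cost $mN$, while ours costs at most $m^{3/4}N$.

Second, we prove a deterministic lower bound of order $T(m,N)$ in high dimension, for every $m$ and $\rho$ and all large $N$. For smooth functions it is

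$$
\min\Big\{\sqrt{mMD^2/\varepsilon},\ MD^2/\varepsilon\Big\},
$$

compared with $\sqrt{MD^2/\varepsilon}$ when the values are known. For nonsmooth functions it is $mM^2D^2/\varepsilon^2$, the cost of solving $m$ unrelated problems in succession. To our knowledge, this is the first polynomial separation between known and unknown optimal values in first-order convex optimization. The bound $N^{1+1/\rho}$ extends to randomized methods when $\rho>0$ and $m\ge N^{2+2/\rho}$.

Third, we carry the deterministic lower bound over to function-constrained problems with several objectives and to Pareto optimality. The first of these extensions concerns the role of the oracle. If every $f_j$ may be queried at its own point in each round, then (1) takes only $\mathcal O(N)$ rounds, so joint queries are essential to the separation for (1). Nevertheless, the same lower bound holds for $m$ known linear objectives and a *single* black-box constraint, where this distinction disappears.

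**Table 1.** Oracle calls for problem (1), up to constants for fixed $\rho$.

| Method or bound | Values $f_j^*$ | Calls |
|---|---|---|
| APMM [4] | known | $N$ |
| Separate runs of [11], then APMM | unknown | $mN$ |
| Minimizing the sum by [11] | unknown | $m^{2/(1+3\rho)}N$ |
| Algorithm 1 | unknown | $T(m,N)\,[1+\log_+(m/N^{1+1/\rho})]$ |
| Deterministic lower bound, high dimension | unknown | $T(m,N)$ |

### 1.2 Preliminaries

All norms are Euclidean, and $\log_+u=\log_2\max\{1,u\}$. We assume that the subgradients returned by the oracle satisfy

$$
f_j(y)-f_j(x)-\langle f_j'(x),y-x\rangle\le\frac{M}{1+\rho}\|y-x\|^{1+\rho},\qquad x,y\in\mathcal X. \tag{2}
$$

Let $\mathcal F(m,M,\rho,D)$ be the class of instances, in all dimensions, that satisfy (2), have $\operatorname{diam}\mathcal X\le D$, and have a common minimizer. A method knows $\mathcal X$, makes its queries and returns its output in $\mathcal X$, and may compute freely between calls. In the lower bounds, it may also know $M$ and $\rho$.

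We use two known guarantees: that of APMM [4, Theorem 2.1], and that of the accelerated prox-level method (APL) [11, Section 3]. Neither method uses $M$ or $\rho$.

**Proposition 1.1.**

1. *Suppose the system $f_j(x)\le\eta_j$, $j\in[m]$, is solvable in $\mathcal X$. After $n\ge1$ iterations and $\mathcal O(n)$ calls, APMM gives $y\in\mathcal X$ with $\max_j[f_j(y)-\eta_j]\le4MD^{1+\rho}n^{-p}$.*
2. *There is an absolute constant $C_0\ge1$ with the following property. Let $h$ be convex and satisfy (2) on a compact convex set $Y$ of diameter at most $D_Y$. After $n\ge0$ iterations from $x^0\in Y$, APL gives a pair $(y,l)=\mathrm{APL}(h,Y,x^0,n)$ with*
$$
y\in Y,\qquad l\le\min_Yh,\qquad h(y)-l\le C_0MD_Y^{1+\rho}(n+1)^{-p}.
$$
*It uses at most $2n+2$ calls, including one at $y$. For $n=0$, the bound $l$ is the minimum over $Y$ of the linearization at $x^0$, and requires only the call at $x^0$.*

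### 1.3 Paper Structure

Section 2 describes the algorithm. Section 3 gives the lower bounds and their consequences. Section 4 lists the remaining questions. The appendices contain the deferred proofs.

## 2 The Averaging and Certification Method

It suffices to find levels $\eta_j\in[f_j^*,f_j^*+\varepsilon/2]$, because APMM can then finish. Let $J$ index the levels still missing, and set $\bar f_J=|J|^{-1}\sum_{j\in J}f_j$. If $y$ minimizes $\bar f_J$ accurately, then it minimizes most of these functions accurately. We must identify which ones.

For this purpose, we shrink the domain toward $y$ by a factor $s$. If $f_j$ cannot decrease by more than $s\varepsilon/2$ on the smaller set, convexity gives $f_j(y)-f_j^*\le\varepsilon/2$. A smaller $s$ makes each individual test cheaper, but requires a more accurate $y$. Algorithm 1 balances these costs by giving the average and the collection of tests the same budget.

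---

**Algorithm 1: Averaging and Certification**

**Input:** $x^0\in\mathcal X$, $\varepsilon>0$.

1. Set $J=[m]$ and $k=1$.
2. While $J\ne\emptyset$:
   - Compute $(y,l)=\mathrm{APL}(\bar f_J,\mathcal X,x^0,k)$. Set $s=8(\bar f_J(y)-l)/\varepsilon$ and $I=\emptyset$.
   - If $s\le1$, set $Y=y+s(\mathcal X-y)$. For each $j\in J$, compute the lower bound $l_j$ of $\mathrm{APL}(f_j,Y,y,\lfloor k/|J|\rfloor)$. Set $I=\{j\in J:f_j(y)-l_j\le s\varepsilon/2\}$.
   - If $|I|\ge|J|/2$, set $\eta_j=f_j(y)$ for $j\in I$, remove $I$ from $J$, and reset $k=1$. Otherwise, double $k$.
3. Run APMM on the system $f_j\le\eta_j$ until it finds $x$ with $\max_j[f_j(x)-\eta_j]\le\varepsilon/2$.

**Output:** $x$.

---

**Theorem 2.1.** *There is an absolute constant $C$ such that, on every instance in $\mathcal F(m,M,\rho,D)$, Algorithm 1 stops with $E(x)\le\varepsilon$ after at most*

$$
C\,T(m,CN)\,\big[1+\log_+(m/N^{1+1/\rho})\big]
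$$

*oracle calls.*

**Remark 2.1.** When $k<|J|$, the individual tests need no new calls, since they all use the linearizations at $y$. This explains why the polynomial growth in $m$ eventually stops when $\rho>0$.

**Connection with earlier methods.** Solving a uniform mixture and discarding a satisfied half is an idea from collaborative learning, due to Blum, Haghtalab, Procaccia and Qiao [3]. Extrapolating a local lower bound by convexity also underlies the normalized Wolfe certificates used in [13]. The exponent $1/(1+\rho)$ comes from balancing these two ingredients.

## 3 Lower Bounds for Unknown Optimal Values

Throughout, $c_0=1/12288$.

### 3.1 Deterministic methods

**Theorem 3.1.** *Let $m,k\ge1$. For every deterministic method making fewer than $k$ calls, there is an instance in $\mathcal F(m,M,\rho,D)$, with $\mathcal X$ a ball in dimension $\mathcal O(k^2)$, on which its output satisfies*

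$$
E(x)\ \ge\ c_0MD^{1+\rho}\left(\frac{\min\{m,k\}^{1/(1+\rho)}}{k}\right)^{p}. \tag{3}
$$

For $\rho=1$, the right-hand side is $c_0MD^2\min\{m,k\}/k^2$. Thus $k$ functions are enough to force an error of order $1/k$.

The hard functions are smoothed versions of $\max\{H(x)-at_j,\,0\}$, where $t_j$ is a coordinate of $x$. For one hidden index, the floor $0$ is lowered to $-a$. The adversary builds the polyhedral function $H$ so that most floors stay hidden at every query.

Resisting oracles and local smoothing come from Nemirovski and Yudin [15] and Guzmán and Nemirovski [7]. The additional difficulty here is to hide many floors at once while keeping a common minimizer of bounded norm. We introduce a trial piece for each floor, but retain only their aggregate. This uses Kiwiel's aggregation [10] on the adversary's side.

Combining the two theorems gives our main result.

**Corollary 3.2.** *Let $\mathcal C$ be the least worst-case number of calls with which a deterministic method solves (1) on $\mathcal F(m,M,\rho,D)$. There are absolute constants $c,C>0$ such that, whenever $cN>1$,*

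$$
T(m,cN)-1\ \le\ \mathcal C\ \le\ C\,T(m,CN)\,\big[1+\log_+(m/N^{1+1/\rho})\big].
$$

*In particular, for fixed $\rho$, large $N$ and $m\le N^{1+1/\rho}$, we have $\mathcal C=\Theta(m^{1/(1+\rho)}N)$.*

*Proof.* Apply (3) with $k=\mathcal C+1$, and put $c=c_0^2$. Since $p\ge1/2$, we obtain $k\ge\min\{m,k\}^{1/(1+\rho)}cN$. If $m\le k$, this reads $k\ge m^{1/(1+\rho)}cN$. Otherwise it reads $k^{\rho/(1+\rho)}\ge cN$, which forces $\rho>0$ and $k\ge(cN)^{1+1/\rho}$. The upper bound is Theorem 2.1. ∎

**Remark 3.1.** The hard instances for a given $k$ all have the same unordered list of optimal values when $m\le k$. In that range, revealing this list, or the optimal value of the sum, does not help.

### 3.2 Randomized methods

With more functions, the bound for $m\ge k$ also holds against randomization.

**Theorem 3.3.** *Let $m\ge16k^2$. For every randomized method making fewer than $k$ calls, there is an instance in $\mathcal F(m,M,\rho,D)$ on which, with probability at least $3/4$,*

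$$
E(x)\ge c_0MD^{1+\rho}\,k^{-p\rho/(1+\rho)}.
$$

The proof uses random hidden directions, as in [6, 18].

### 3.3 Function constraints and Pareto optimality

Consider the function-constrained problem of [4] with several objectives and one constraint, so that $f_j^*=\min\{f_j(x):x\in\mathcal X,\ g(x)\le0\}$. If the objectives share a constrained minimizer and these values are known, APMM again needs $\mathcal O(N)$ calls.

**Theorem 3.4.** *For $m,k\ge1$, there are a ball $\mathcal X$ of diameter $D$ in dimension $\mathcal O(k^2)$ and known linear objectives $f_1,\dots,f_m$ with the following property. For every deterministic method making fewer than $k$ first-order calls to $g$, there is a convex $g$ satisfying (2) such that:*

- *the objectives have a common constrained minimizer;*
- *at the output $x$, the quantity $\max\{g(x),\max_j[f_j(x)-f_j^*]\}$ is at least one quarter of the right-hand side of (3).*

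The constructed $g$ is nonnegative with minimum zero, like the training loss of an interpolating model. In particular, it has no Slater point. We do not claim a matching upper bound for this variant.

Next, drop both the constraint and the common-minimizer assumption. Call $x\in\mathcal X$ *$\varepsilon$-Pareto optimal* if no point of $\mathcal X$ improves one objective by more than $\varepsilon$ without worsening another. Accelerated multiobjective methods [17] guarantee approximate *weak* Pareto optimality, which only excludes improving all objectives at once. The stronger requirement costs a factor $\sqrt m$.

**Corollary 3.5.** *For $\rho=1$, large $N$ and $m\le N^2$, the deterministic complexity of finding an $\varepsilon$-Pareto optimal point with joint queries, in unrestricted dimension, is $\Theta(\sqrt{mMD^2/\varepsilon})$.*

*Proof.* An $\varepsilon$-minimizer of $\sum_jf_j$ is $\varepsilon$-Pareto optimal, so APL gives the upper bound. When a common minimizer exists, $\varepsilon$-Pareto optimality is equivalent to (1). Corollary 3.2 then gives the lower bound. ∎

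## 4 Conclusions

With joint queries in high dimension, the guarantee of APMM for many functions depends essentially on knowing their optimal values. Without them, deterministic methods pay a factor $m^{1/(1+\rho)}$ until the cost reaches $N^{1+1/\rho}$, and one parameter-free method attains this for every $\rho$. Two questions remain open: whether the logarithm is needed for larger $m$, and whether randomization helps for moderate $m$.

## A Missing Proofs in Section 2

### A.1 Proof of Theorem 2.1

Consider one pass through the loop. Write $q=|J|$, $n=\lfloor k/q\rfloor$ and $\delta_j=f_j(y)-f_j^*\ge0$. The common minimizer gives $\min_{\mathcal X}\bar f_J=q^{-1}\sum_{j\in J}f_j^*$. Hence

$$
\frac1q\sum_{j\in J}\delta_j\le\bar f_J(y)-l=\frac{s\varepsilon}{8}. \tag{4}
$$

**Correctness.** If $s=0$, then (4) gives $\delta_j=0$ for all $j\in J$. If $0<s\le1$, convexity gives

$$
l_j\le f_j(y+s(x^*-y))\le f_j(y)-s\delta_j,
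$$

so $\delta_j\le\varepsilon/2$ for $j\in I$. Every recorded level therefore lies in $[f_j^*,f_j^*+\varepsilon/2]$. The final system is solved by $x^*$, and the output satisfies (1).

**A sufficient budget.** Put $\hat N=(8C_0)^{1/p}N\le64C_0^2N$. We claim that the pass removes at least half of $J$ whenever $k\ge T(q,\hat N)$.

The average $\bar f_J$ satisfies (2), so Proposition 1.1 gives $s\le(\hat N/k)^p$. Since $T(q,\hat N)\ge\hat N$, we have $s\le1$. By (4), at least half of the indices have $\delta_j\le s\varepsilon/4$. For each of them, Proposition 1.1 on $Y$ yields

$$
f_j(y)-l_j\le\delta_j+C_0M(sD)^{1+\rho}(n+1)^{-p}
\le\frac{s\varepsilon}{4}+\frac{s\varepsilon}{8}\left(\frac{\hat N^{1+\rho}}{k^\rho(n+1)}\right)^{p}.
$$

The assumption on $k$ implies

$$
k^\rho(n+1)\ge\max\{k^\rho,\ k^{1+\rho}/q\}\ge\hat N^{1+\rho}.
$$

These indices therefore belong to $I$, which proves the claim.

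**Counting calls.** The run on the average uses at most $4k$ calls. The tests use none if $n=0$, and at most $4nq\le4k$ otherwise. The budget doubles and stays below $2T(q,\hat N)$, so a set $J$ of size $q$ costs at most $32T(q,\hat N)$ calls.

Successive sets $J$ shrink by at least half. At most $1+\log_+(m/\hat N^{1+1/\rho})$ of them have size above $\hat N^{1+1/\rho}$. Over the remaining sets, the values $T(q,\hat N)=q^{1/(1+\rho)}\hat N$ decrease with ratio at most $2^{-1/2}$, and so sum to at most $4T(m,\hat N)$. Finally, APMM stops within $\lceil\hat N\rceil$ iterations. Adding these costs proves the theorem. ∎

## B Missing Proofs in Section 3

### B.1 The smoothing construction

For integers $1\le q\le k$, set

$$
n=\frac kq,\qquad \beta=k^{-p},\qquad a=q^{p/(1+\rho)}\beta,
$$

$$
G_1^2=32na^2,\qquad G_2^2=4k\beta^2,\qquad \lambda_1=\frac{\beta}{4nG_1^2},\qquad \lambda_2=\frac{\beta}{2kG_2^2}.
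$$

Here $n\ge1$ need not be an integer. Note that $\lambda_1a^2\le\beta/128\le a/128$.

Write points as $x=(t,w,z)$, with first block $(t,w)$ and second block $z$. Let $e_j$ be the unit vector of the coordinate $t_j$, and let $\Lambda$ multiply block $b$ by $\lambda_b$.

A *piece* is an affine function whose gradient has norm at most $2G_b$ in block $b$, for $b=1,2$. For a finite nonempty set $A$ of pieces, define the Moreau envelope

$$
S_A(x)=\min_y\Big\{\max_{F\in A}F(y)+\tfrac12\langle x-y,\Lambda^{-1}(x-y)\rangle\Big\}.
$$

We call the minimizer $y$ the *proximal point*, and $\max_{F\in A}F(y)$ its *height*. The hard functions will have the form

$$
f^{\kappa}_{A,j}(x)=S_{A\cup\{F_j-\kappa a\}}(x)-at_j,\qquad F_j(x)=at_j+\lambda_1a^2,\qquad\kappa\in\{0,1\}.
$$

**Proposition B.1.**

1. *$S_A$ is convex and differentiable. A point $y$ is the proximal point of $x$ exactly when $x-y=\Lambda\xi$ for a convex combination $\xi$ of gradients of pieces attaining the maximum at $y$. In that case, $\nabla S_A(x)=\xi$.*
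2. *Adding pieces whose values at $y$ are at most its height preserves the proximal point, value and gradient at $x$.*
3. *$S_A\ge F-\frac12\langle\nabla F,\Lambda\nabla F\rangle$ for every $F\in A$.*
4. *$\|\nabla S_A(x)-\nabla S_A(x')\|\le768\|x-x'\|^\rho$ for $x\ne x'$.*
5. *$f^\kappa_{A,j}\ge\lambda_1a^2/2-\kappa a$. Equality holds at any $x^*$ with $t_j^*=\kappa$, provided all pieces of $A$ are nondecreasing in $t_j$ and nonpositive at $x^*$.*

*Proof.* Part 1 consists of the standard properties and optimality condition of a Moreau envelope. Part 2 follows because that condition remains valid. Part 3 follows by keeping only $F$ in the maximum.

For Part 4, let $\Delta$ be the difference of the gradients and $r=\|x-x'\|$. Monotonicity of the subdifferential at the two proximal points gives $\langle\Delta,\Lambda\Delta\rangle\le\|\Delta\|r$. Choose a block $b$ with $\|\Delta\|\le\sqrt2\|\Delta_b\|$. Then $\|\Delta\|\le2r/\lambda_b$ and $\|\Delta\|\le4\sqrt2G_b$, so

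$$
\|\Delta\|\le6\,G_b^{1-\rho}\lambda_b^{-\rho}r^\rho.
$$

Since $a^{1+\rho}\beta^{-\rho}=n^{-p}$, our parameters satisfy

$$
G_1^{1-\rho}\lambda_1^{-\rho}=32^{(1+\rho)/2}4^\rho\le128,\qquad G_2^{1-\rho}\lambda_2^{-\rho}=2^{1+2\rho}\le8.
$$

The inequality in Part 5 follows from Part 3. For equality, use $y=x^*-\lambda_1ae_j$ in the definition of the envelope. There $F_j-\kappa a$ vanishes and all other pieces are nonpositive. The envelope at $x^*$ is thus at most $\lambda_1a^2/2$. ∎

**Scaling.** Our domains have diameter at most $4$. We scale the domain by $D/4$ and replace each function $f$ by

$$
x\mapsto\frac{M}{768}\Big(\frac D4\Big)^{1+\rho}f(4x/D).
$$

By Part 4, the result satisfies (2). An error of $a$ becomes at least $c_0MD^{1+\rho}a$. It therefore suffices to prove errors of $a$ in Theorems 3.1 and 3.3, and $a/4$ in Theorem 3.4.

All three proofs use orthonormal vectors $u_1,\dots,u_k$ and the pieces

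$$
P_\nu(x)=\beta_\nu-G_2\langle u_\nu,z\rangle,\qquad\beta_\nu=\Big(2-\frac{\nu-1}{k}\Big)\beta.
$$

These are nonpositive when $z$ is the unit vector $z^*=k^{-1/2}\sum_\nu u_\nu$. We always regard the output as the $k$th query $x^k$, repeating it if the method stops early.

### B.2 Proof of Theorem 3.1

Take $q=\min\{m,k\}$. We construct $q$ functions and repeat the first to fill any remaining indices. Let $t\in\mathbb R^q$, $w\in\mathbb R^{k(q+1)}$ and $z\in\mathbb R^{2k}$. Let $\mathcal X$ be the ball of radius $2$ about the origin.

**The adversary.** Start with $A_0=\emptyset$, $J_0=[q]$ and slopes $\sigma_j^0=4a$. On receiving $x^\nu$, proceed as follows.

1. Choose a unit vector $u_\nu$ in the $z$-space and orthonormal vectors $v_{\nu j}$, $j\in J_{\nu-1}$, in the $w$-space. Make them orthogonal to all earlier such vectors and to the corresponding components of $x^1,\dots,x^\nu$. The dimensions allow this.

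2. Form the trial pieces
$$
B_j(x)=\sigma_j^{\nu-1}t_j-G_1\langle v_{\nu j},w\rangle,\qquad j\in J_{\nu-1}.
$$
Let $y^\nu$ be the proximal point of $x^\nu$ for $A_{\nu-1}\cup\{P_\nu\}\cup\{B_j\}_j$, and let $h_\nu$ be its height. Fix a convex combination as in Proposition B.1(1), and let $\theta_j$ be the weight of $B_j$.

3. If $\sum_j\theta_j>0$, define $\pi_{\nu j}=\theta_j/\sum_{j'}\theta_{j'}$ and $Q_\nu=\sum_j\pi_{\nu j}B_j$. Extend $\pi_\nu$ by zeros to $[q]$.

4. For $j\in J_{\nu-1}$, set $\sigma_j^\nu=\sigma_j^{\nu-1}-a\theta_j/n$. Let $J_\nu=\{j\in J_{\nu-1}:\sigma_j^\nu\ge2a\}$.

5. Obtain $A_\nu$ from $A_{\nu-1}$ by adding $P_\nu$, the piece $Q_\nu$ if defined, and the pieces $at_j$ for $j\in J_{\nu-1}\setminus J_\nu$. For these departing indices, permanently fix $f_j=f^0_{A_\nu,j}$.

6. For $j\in J_\nu$, report the value and gradient of $S_{A_\nu}-at_j$ at $x^\nu$. For the other indices, report those of their fixed functions.

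For $j\in J_{\nu-1}$, we have $2a\le\sigma_j^{\nu-1}\le4a$ and $\sigma_j^\nu\ge a$. Since $4a\le G_1$, all the affine functions above are pieces. They are also nondecreasing in every $t_j$.

**Consistency of the replies.** Let $\tau_j$ denote the $t_j$-coordinate of $y^\nu$. Orthogonality and Proposition B.1(1) give

$$
h_\nu\ge P_\nu(y^\nu)\ge\beta_\nu-\frac{\beta}{2k}\ge\beta,\qquad
B_j(y^\nu)=\sigma_j^{\nu-1}\tau_j-\frac{\beta\theta_j}{4n}. \tag{5}
$$

If $\theta_j=0$, then $\sigma_j^\nu\tau_j=B_j(y^\nu)\le h_\nu$. If $\theta_j>0$, then $B_j(y^\nu)=h_\nu\ge\beta$, which forces $\tau_j\ge\beta/(4a)$. In that case,

$$
\sigma_j^\nu\tau_j=\sigma_j^{\nu-1}\tau_j-\frac{a\theta_j\tau_j}{n}\le B_j(y^\nu)=h_\nu.
$$

Since $h_\nu>0$, both cases imply

$$
\sigma\tau_j\le h_\nu\qquad\text{for all } j\in J_{\nu-1}\text{ and }0\le\sigma\le\sigma_j^\nu. \tag{6}
$$

When $Q_\nu$ is defined, it has value $h_\nu$ at $y^\nu$, and giving it weight $\sum_j\theta_j$ reproduces the same convex combination of gradients. The pieces $at_j$ added at step $\nu$ are at most $h_\nu$ there, by (6). Hence $y^\nu$ is also the proximal point for $A_\nu$, with height $h_\nu$.

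All later directions are orthogonal to $y^\nu$. Consequently, each of the following pieces is at most $h_\nu$ at $y^\nu$:

- A later $P_\mu$, whose value is $\beta_\mu\le\beta_\nu-\beta/k$.
- A later $Q_\mu$, by (6), because slopes only decrease.
- The piece $at_j$ for $j\in J_\nu$, by (6).
- The pieces $F_j$ and $F_j-a$ for $j\in J_\nu$. Indeed, (6) with $\sigma=2a$ gives $a\tau_j\le h_\nu/2$, while $\lambda_1a^2\le h_\nu/2$.

By Proposition B.1(2), every function fixed along the way agrees with all earlier replies. Moreover, for $j\in J_k$, both $f^0_{A_k,j}$ and $f^1_{A_k,j}$ agree with all $k$ replies.

**Choosing the hidden index.** The slopes decrease by at most $ka/n=qa$ in total. Each departing index loses more than $2a$, so $|J_k|>q/2$.

Below, sums over $\nu$ include only the steps where $Q_\nu$ is defined. Since $\sum_j\sum_\nu\pi_{\nu j}^2/\|\pi_\nu\|^2\le k$, some $i\in J_k$ satisfies

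$$
\sum_\nu\frac{\pi_{\nu i}^2}{\|\pi_\nu\|^2}\le2n. \tag{7}
$$

Set $f_i=f^1_{A_k,i}$, and set $f_j=f^0_{A_k,j}$ for the other $j\in J_k$.

**The common minimizer.** The vectors $v_\nu=\sum_j\pi_{\nu j}v_{\nu j}$ are mutually orthogonal, with $\|v_\nu\|=\|\pi_\nu\|$. Define $x^*=(t^*,w^*,z^*)$ by

$$
t^*=e_i,\qquad w^*=\frac{4a}{G_1}\sum_\nu\frac{\pi_{\nu i}}{\|\pi_\nu\|^2}\,v_\nu.
$$

By (7), $\|w^*\|^2\le32na^2/G_1^2=1$. Thus $\|x^*\|\le\sqrt3$ and $x^*\in\mathcal X$.

At $x^*$, every $P_\nu$ is nonpositive, every piece $at_j$ in $A_k$ vanishes, and

$$
Q_\nu(x^*)=\pi_{\nu i}(\sigma_i^{\nu-1}-4a)\le0.
$$

Proposition B.1(5) shows that $x^*$ minimizes every $f_j$. It also gives $f_i^*=\lambda_1a^2/2-a$, and $f_j^*=\lambda_1a^2/2$ for $j\in[q]\setminus\{i\}$.

Finally, consistency at the last query yields

$$
f_i(x^k)=f^0_{A_k,i}(x^k)\ge\lambda_1a^2/2=f_i^*+a.
$$

Scaling proves (3). ∎

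### B.3 Proof of Theorem 3.3

Use the parameters of Section B.1 with $q=k$. Then $a=k^{-p\rho/(1+\rho)}$, and $a/\beta\le k$ because $p\le1+\rho$. Omit $w$, and let

$$
\mathcal X=\Big\{t\in\mathbb R^m:t\ge0,\ \sum_jt_j\le1\Big\}\times\{z:\|z\|\le1\}.
$$

Split the $z$-space into $k$ orthogonal subspaces of dimension $d_0=512k^5$. Draw $u_\nu$ uniformly from the unit sphere of the $\nu$th subspace, independently. Put $A_\nu=\{P_1,\dots,P_\nu\}$.

Independently, draw $i$ uniformly from $[m]$. Set $f_i=f^1_{A_k,i}$ and $f_j=f^0_{A_k,j}$ for $j\ne i$. By Proposition B.1(5), $(e_i,z^*)$ is a common minimizer.

**A simulated run.** Run the method while answering query $\nu$ with the functions $f^0_{A_\nu,j}$ for all $j$. This run is independent of $i$. Its query $x^\nu=(t^\nu,z^\nu)$ is also independent of $u_\nu,\dots,u_k$. Therefore $\mathbb E\langle u_\mu,z^\nu\rangle^2\le1/d_0$ for $\mu\ge\nu$.

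By Markov's inequality and a union bound, the event

$$
G_2|\langle u_\mu,z^\nu\rangle|\le\frac{\beta}{4k}\qquad\text{for all }\nu\le\mu\le k \tag{8}
$$

fails with probability at most $64k^5/d_0=1/8$. Each query has fewer than $2k$ coordinates $t_j^\nu$ above $1/(2k)$. Hence the event

$$
t_i^\nu\le\frac1{2k}\qquad\text{for all }\nu\le k \tag{9}
$$

fails with probability at most $2k^2/m\le1/8$.

**Agreement with the actual run.** Assume (8) and (9). Let $y$ be the proximal point of $x^\nu$ for either $A_\nu$ or $A_\nu\cup\{F_j\}$. For every $\mu>\nu$,

$$
P_\mu(y)\le\beta_\nu-\frac{3\beta}{4k}\le P_\nu(y).
$$

The second inequality also holds when $\nu=k$, so the height is always at least $\beta$. By Proposition B.1(2), adding the later pieces $P_\mu$ changes no simulated reply.

The proximal point for $A_\nu$ has $t$-component $t^\nu$. By (9), it satisfies

$$
F_i(y)\le\frac a{2k}+\lambda_1a^2\le\beta.
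$$

Thus $f^0_{A_k,i}$ and $f^1_{A_k,i}$ give the same reply at $x^\nu$. By induction, the actual run coincides with the simulated one, and

$$
f_i(x^k)=f^0_{A_k,i}(x^k)\ge f_i^*+a.
$$

This happens with probability at least $3/4$. Averaging over the random instance gives one fixed instance with the same property. ∎

### B.4 Proof of Theorem 3.4

Use the domain and adversary of Section B.2, but answer query $\nu$ with the value and gradient of $S_{A_\nu}$ alone. The objectives are $f_j(x)=-at_j$, with the first repeated if $m>q$. Choose $i$ and $x^*$ as before, and set

$$
g=S_A,\qquad A=A_k\cup\{0\}\cup\{a(t_j-t_j^*):j\in J_k\}.
$$

By (5) and (6), the added pieces are at most $h_\nu$ at each $y^\nu$. So $g$ agrees with every reply.

Because $A$ contains the zero piece, $g$ is nonnegative and vanishes exactly where all pieces are nonpositive. Thus $x^*$ is feasible, and every feasible point has $t_j\le t_j^*$ for all $j\in[q]$. Hence $x^*$ minimizes every objective, and $f_i^*=-a$.

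Adding $at_i$ to $A_k$ does not change the envelope at $x^k$. Proposition B.1(3) therefore gives $g(x^k)\ge at_i^k-\lambda_1a^2/2$. It follows that

$$
g(x^k)+[f_i(x^k)-f_i^*]\ge a-\lambda_1a^2/2\ge a/2.
$$

One of the two terms is at least $a/4$, and scaling completes the proof. ∎
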